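# The Approximation Threshold of Stationary Steady-State Planning in Multichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state planning asks for a policy whose long-run state frequencies lie in prescribed intervals. For multichain Markov decision processes (MDPs), Atia, Beckus, Alkhouri and Velasquez synthesize stationary policies by linear programming, provided that long-run play is confined to the terminal components. They ask how far their policy classes can be enlarged. We determine what is possible for the class of all stationary randomized policies.

Consider finite MDPs with $d$ specifications that some policy, possibly with memory, can meet. Suppose that no non-terminal maximal end component can be reached with probability above $\rho$. Let $G(\rho,d)$ be the worst-case additive violation of the best stationary policy. We prove that
$$G(\rho,d)=\Theta\Big(\min\big\{1,\sqrt{\rho\log(1+\rho d)}\big\}\Big).$$
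For every fixed $d$ and rational $\rho>0$, this quantity is exactly the threshold of efficient approximation. Violation $G(\rho,d)+\varepsilon$ is attainable in polynomial time. Attaining any constant below $G(\rho,d)$ is NP-hard, even when some stationary policy meets every specification exactly. For unrestricted MDPs the threshold is $\max\{1/2,\,1-1/d\}$.

Finally, stationary feasibility on $|S|$ states can be decided in time $2^{|S|}$ times a polynomial. Under the Strong Exponential Time Hypothesis the base 2 is optimal, already for beating violation $1/2$ with one specification.

## 1. Introduction

A steady-state specification bounds the long-run fraction of time that an agent spends in a set of states. Stationary policies are the natural solutions to seek, since they can be stored as tables and executed without memory. In a multichain MDP, however, the linear program that describes all achievable frequencies has solutions that no stationary policy realizes (Kallenberg, 1983).

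Atia, Beckus, Alkhouri and Velasquez (2020) avoid this difficulty by searching over edge- and class-preserving policies. All such policies end up in the terminal strongly connected components of the MDP. In their Section 6.1, these authors leave open the treatment of larger classes, and ultimately of arbitrary sets of stationary policies.

Their restriction gives up the option of staying forever in a part of the MDP that could also be left. We measure the importance of such parts by the *exposure* $\rho$, the largest probability with which a single non-terminal maximal end component can be reached. The restriction to terminal components is vacuous when $\rho=0$, and $\rho=1$ allows every MDP. We study the *stationarity gap* $G(\rho,d)$. This is the additive violation that stationary policies must incur, in the worst case, on $d$ specifications that a policy with memory can meet.

**Summary of contributions.** First, we determine $G(\rho,d)$ up to an absolute constant factor for all $\rho$ and $d$, and exactly when $d=1$ or $\rho=1$ (Theorem 1).

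Second, we attain this order in expected polynomial time. The resulting policy loses an arbitrarily small amount of reward relative to the best policy with memory that meets the specifications (Theorem 2).

Third, we prove a matching computational lower bound, which is our main result. One might hope to do better than $G(\rho,d)$ on instances that have an exact stationary solution. Theorem 3 shows that this promise does not help in the worst case unless P = NP. For fixed $d$ and rational $\rho>0$, the threshold of polynomial-time approximation equals $G(\rho,d)$, with no loss in the constant.

Fourth, we find the cost of crossing the threshold in unrestricted MDPs. Exact stationary feasibility takes time $2^{|S|}$ up to polynomial factors. Under the Strong Exponential Time Hypothesis (SETH), no smaller base gives a constant violation below $1/2$ for a single specification (Theorem 4). For $d\ge2$, NP-hardness also holds for deterministic transitions, with a constant-factor loss in the threshold (Proposition 1).

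**Organization:** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 formulates the problem. The main results appear in Section 5, extensions in Section 6, and concluding remarks in Section 7. Appendix A contains the technical lemmas, and Appendix B proves the theorems.

## 2. Preliminaries and Notation

All models are finite. Their numerical data, and the parameter $\rho$, are rational. Logarithms are in base 2 unless written $\ln$. "Polynomial" refers to the binary length of the input, including that of the accuracy $\varepsilon$.

**Definition 1 (MDP and steady-state distribution).** An MDP $\mathcal M=(S,A,T,R,\beta)$ has states $S$, nonempty action sets $A(s)$, transition probabilities $T(s'|s,a)$, rewards $R(s,a)$ and an initial distribution $\beta$. A *stationary* policy plays $a$ at $s$ with a fixed probability $\pi(a|s)$. The set of these policies is $\Pi_S$. For a policy $\pi$, put
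$$\mathrm{Pr}^\infty_\pi(s,a)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(S_t=s,A_t=a),\qquad R^\infty_\pi=\sum_{s,a}\mathrm{Pr}^\infty_\pi(s,a)R(s,a).$$
The limit exists for stationary and finite-memory policies.

For a vector $x$ indexed by state-action pairs, write $x_s=\sum_a x_{sa}$ and $x(L)=\sum_{s\in L}x_s$.

**Definition 2 (Labeled MDP and violation).** A labeled MDP (LMDP) is an MDP with $d$ specifications $(L_i,[l_i,u_i])$, where $L_i\subseteq S$. The labels $L_i$ may overlap. Put $\Lambda x=(x(L_1),\dots,x(L_d))$ and
$$\operatorname{viol}(\pi)=\max_{i\le d}\ \operatorname{dist}\big(\mathrm{Pr}^\infty_\pi(L_i),[l_i,u_i]\big).$$

**Definition 3 (End component).** An *end component* is a nonempty set of states together with a nonempty set of actions at each of them. These actions must never leave the set and must make it strongly connected. A maximal end component (MEC) is *terminal* if it contains every action available at its states.

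MECs are pairwise disjoint and computable in polynomial time (de Alfaro, 1997). The reachable terminal MECs are the terminal strongly connected components of Atia et al. Every recurrent class of a stationary policy, with the actions played there, is an end component.

Kallenberg's program $\mathrm{LP}_K$ maximizes $\sum_{s,a}x_{sa}R(s,a)$ over $x,y\ge0$ subject to
$$
\begin{aligned}
&\text{(i)}&&\textstyle\sum_{s,a}x_{sa}T(s'|s,a)=x_{s'}&&(s'\in S),\\
&\text{(ii)}&&\textstyle\sum_{s,a}y_{sa}T(s'|s,a)=x_{s'}+y_{s'}-\beta_{s'}&&(s'\in S),\\
&\text{(iii)}&&l_i\le x(L_i)\le u_i&&(i\le d).
\end{aligned}
$$

**Fact 1** (Kallenberg, 1983; Hordijk & Kallenberg, 1984). *The vectors $x\ge0$ that satisfy (i) and (ii) for some $y\ge0$ are exactly the steady-state distributions of arbitrary policies. They form the convex hull of the steady-state distributions of the deterministic stationary policies.*

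We call an LMDP *feasible* if $\mathrm{LP}_K$ is feasible, and write $R^*$ for the optimal value.

If $x\ge0$ satisfies (i), then $(x_s)$ is an invariant measure of the policy $\pi(a|s)=x_{sa}/x_s$. Its support therefore splits into recurrent classes of that policy. We call them the *classes of $x$*.

## 3. Related Work

Constrained multichain MDPs are well understood when memory is allowed. Hordijk and Kallenberg (1984) and Krass and Vrieze (2002) realize every solution of $\mathrm{LP}_K$ by a non-stationary policy. Brázdil et al. (2014) give a polynomial-time construction with two memory states. They also give a two-state example in which stationary policies miss the target by $1/2$.

For stationary policies, Akshay et al. (2013) study steady-state control, Velasquez (2019) searches over irreducible chains, and Atia et al. (2020) treat the classes described above. Chatterjee (2007) places feasibility over all stationary policies in NP by guessing the recurrent classes. Brázdil et al. (2015) give a mixed-integer formulation.

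Hardness is known for related problems. These include deterministic policies in constrained discounted MDPs (Feinberg, 2000), steady-state synthesis for several agents (Jonáš et al., 2025), and approximation under subprocess constraints in discounted MDPs (Gan & Mandal, 2026). We know of no earlier approximation threshold for stationary randomized policies under steady-state specifications, and of no bound in terms of exposure.

Several of our tools are borrowed.

- Collapsing MECs goes back to de Alfaro (1997). Counting randomized decisions at a vertex of a linear program is the argument of Ross (1989).
- The order of $G$ comes from discrepancy theory (Spencer, 1985), and its lower bound uses the standard random sign matrix.
- Our rounding adapts the random linear objective of Eldan and Singh (2014), which builds on Rothvoss (2017), from the cube to a polytope of stopping rules. Its analysis uses Maurey's sampling argument (Pisier, 1981).
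- A path through pairs of literals that must miss one literal of each clause is a standard device in digraph reductions (see Bang-Jensen & Simonsen, 2012). Grouping variables is standard in reductions from SETH (Lokshtanov, Marx, & Saurabh, 2011).

Theorem 3 is similar in spirit to Raghavendra's (2008) identification of integrality gaps with approximation thresholds, and to the hardness of discrepancy (Charikar, Newman, & Nikolov, 2011). Its proof uses neither result and does not need the PCP theorem.

## 4. Stationary Policy Synthesis: Problem Formulation

### 4.1 Challenges and Limitations

Confining long-run play to terminal components can be very costly, even if every other component is rarely reached.

**Example 1.** Let $\beta$ be uniform on $n$ states. Each has a self-loop action and an action leading to a common absorbing state $\bot$. The specification is $(\{\bot\},[0,0])$. The stationary policy that always loops satisfies it. Every policy that ends up in the terminal component has violation 1.

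Allowing non-terminal components introduces a discrete choice.

**Example 2.** Take $n=1$ above, with the specification $(\{\bot\},[1/2,1/2])$. A policy with memory can toss one coin to decide whether to stay. A stationary policy either never leaves or leaves almost surely, so its violation is $1/2$.

### 4.2 Problem Setup

**Definition 4 (Exposure).** The *exposure* of an MDP is the maximum, over non-terminal MECs $B$ and all policies, of the probability of ever visiting $B$. It is 0 if there is no such MEC.

Example 1 has exposure $1/n$. Small exposure does not bound the number of non-terminal MECs, or the total probability of visiting one.

**Definition 5 (Stationarity gap).** Let
$$G(\rho,d)=\sup_{\mathcal M}\ \inf_{\pi\in\Pi_S}\operatorname{viol}(\pi),$$
where $\mathcal M$ ranges over feasible LMDPs with $d$ specifications and exposure at most $\rho$.

**Definition 6 (Gap synthesis problem).** For $\theta\ge0$, the problem $\mathrm{GapSSPS}(\theta)$ is to distinguish two kinds of LMDP.

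- *Yes:* some stationary policy has violation 0.
- *No:* every stationary policy has violation greater than $\theta$.

The violation of a rational stationary policy can be computed in polynomial time. Hence a polynomial-time algorithm that attains violation at most $\theta$ on Yes instances also solves $\mathrm{GapSSPS}(\theta)$.

## 5. The Stationarity Gap and the Approximation Threshold

Throughout, let
$$f(\rho,d)=\min\Big\{1,\sqrt{\rho\log(1+\rho d)}\Big\}.$$
This is of order $\rho\sqrt d$ for $d\le1/\rho$. Beyond that point it grows only as the square root of a logarithm. All proofs are in the appendices.

### 5.1 The Size of the Gap

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\rho\le1$,*
$$f(\rho,d)/C\le G(\rho,d)\le Cf(\rho,d).$$
*The lower bound holds for MDPs with deterministic transitions. Moreover, $G(\rho,1)=\rho/2$, and $G(1,d)=1-1/d$ for $d\ge2$.*

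The upper bound is constructive and nearly preserves the reward.

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given $\varepsilon>0$ and a feasible LMDP with $d$ specifications and exposure $\rho\ge0$, it returns, in expected polynomial time, a stationary policy $\pi$ with*
$$\operatorname{viol}(\pi)\le Cf(\rho,d)+\varepsilon,\qquad R^\infty_\pi\ge R^*-\varepsilon.$$

The proof collapses each MEC to one node and uses a solution of $\mathrm{LP}_K$ to fix how the node is left. What remains is a Markov chain in which the agent may stop at certain nodes. A stationary policy can implement any rule that always stops, or never stops, at each such node. We round the stopping probabilities to a rule of this kind. The decisions interact, because stopping at one node changes the probability of reaching the others.

### 5.2 The Gap Is the Threshold

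**Theorem 3.** *Fix $d\ge1$ and a rational $\rho\in(0,1]$, and consider feasible LMDPs with $d$ specifications and exposure at most $\rho$.*

1. *A deterministic algorithm finds a stationary policy with violation at most $G(\rho,d)+\varepsilon$ in time $2^d$ times a polynomial.*
2. *For every constant $0\le\theta<G(\rho,d)$, the problem $\mathrm{GapSSPS}(\theta)$ is NP-hard on these LMDPs, even if they have at most $d$ non-terminal MECs.*

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $d$. Consider LMDPs with $d$ specifications that some stationary policy satisfies. The infimum of the violations that can be guaranteed on them in polynomial time is $\max\{1/2,\,1-1/d\}$.*

The lower bound rests on the following construction.

**Definition 7 (Lock).** Let $\varphi$ be a CNF formula on $n$ variables, with at least one clause and no empty clause. The *lock* of $\varphi$ has states $p_0,\dots,p_n$, a state for each of the $2n$ literals, a state for each clause, and a hub $h$. Its entry is $p_0$ and its exit is $p_n$. The actions are as follows.

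- At $p_{i-1}$, move to either literal of variable $i$.
- At a literal of variable $i$, move either to $p_i$ or to $h$.
- At $h$, the only action moves to a uniformly random clause.
- At a clause, move to any one of its literals.

To stay in a lock forever, the agent must use one literal of every clause. To cross it, the agent must use one literal of every variable. A stationary policy that does both must use disjoint sets of literals for the two tasks, which is possible exactly when $\varphi$ is satisfiable.

Thus a satisfiable lock can retain any fraction of the probability that enters it. An unsatisfiable lock retains all or none, like the self-loop in Example 2. We place a lock at every stopping decision of an instance that nearly attains $G(\rho,d)$.

### 5.3 Additional Insights

The hardness does not depend on degenerate intervals. Widening every interval by $\eta$ on each side gives the Yes instances slack $\eta$, and lowers the violation in the No instances by at most $\eta$.

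The algorithm of Theorem 3 does not need to know $G(\rho,d)$, which we determine in general only up to a constant factor. Unlike Theorem 2, it gives no guarantee on the reward.

## 6. Extensions

### 6.1 The Cost of Crossing the Threshold

SETH (Impagliazzo & Paturi, 2001) states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$.

**Theorem 4.**

1. *For any LMDP, one can decide in time $2^{|S|}$ times a polynomial whether some stationary policy has violation 0. If so, one can find in the same time such a policy whose reward is within $\varepsilon$ of the supremum over all such policies.*
2. *Assume SETH, and fix $0\le\theta<1/2$ and $0<\gamma<1$. Then $\mathrm{GapSSPS}(\theta)$ cannot be solved in time $2^{(1-\gamma)|S|}$ times a polynomial, even with one specification and one non-terminal MEC.*

The algorithm guesses only the set of recurrent states. It then finds their partition into recurrent classes by linear programming.

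### 6.2 Deterministic Transitions

The hub of a lock has a random transition. Random transitions can be avoided at the cost of a constant factor.

**Proposition 1.** *There is an absolute constant $C'$ such that, for every fixed $d\ge2$ and rational $\rho\in(0,1]$, the problem $\mathrm{GapSSPS}(f(\rho,d)/C')$ is NP-hard for LMDPs with deterministic transitions, $d$ specifications and exposure at most $\rho$.*

## 7. Conclusion

Linear programming can be extended beyond terminal components, at a worst-case violation of order $f(\rho,d)$. For fixed $d$ and $\rho>0$, no polynomial-time method guarantees a constant below the stationarity gap unless P = NP, even on instances with an exact stationary solution. The exact value of $G(\rho,d)$ remains open in general, as does the exact threshold for deterministic transitions.

## Appendix A. Technical Lemmas

**Definition 8 (Stopping model).** A stopping model consists of the following.

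- A set $V$ of nodes, partitioned into *sinks*, *relays* and *switches*. The set of switches is $J$.
- An initial distribution $\alpha$ on $V$.
- A distribution $P(v,\cdot)$ on $V$ for each non-sink $v$, such that a sink is reachable from every node.
- A payoff $c_v\in[0,1]^d$ and a reward $r_v$ for each node.

Its *exposure* is the maximum over $j\in J$ of the probability that the chain $(\alpha,P)$, run until it reaches a sink, visits $j$.

A *flow* is a pair $z,w\in\mathbb R^V_{\ge0}$, with $z=0$ on relays and $w=0$ on sinks, such that
$$z_v+w_v=\alpha_v+\sum_u w_uP(u,v)\qquad(v\in V).\tag{1}$$
Here $z_v$ represents the probability of stopping at $v$, and $w_v$ the expected number of departures from $v$. The flow has payoff $c(z)=\sum_v z_vc_v$ and reward $r(z)=\sum_v z_vr_v$. A switch $j$ is *settled* if $z_jw_j=0$. A flow is *pure* if every switch is settled.

To *fix* a settled switch $j$, make it a sink if $w_j=0$ and a relay otherwise. We call the result of one or more such steps a *submodel*. The given flow remains a flow, and the exposure does not increase. Every flow of a submodel is a flow of the original model, and likewise for pure flows.

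**Lemma 1.** *Consider a stopping model with exposure at most $\rho$.*

*(a) Every flow has $\sum_vz_v=1$ and $z_j\le\rho$ for $j\in J$.*

*(b) The map $(z,w)\mapsto t=(z_j)_{j\in J}$ is an affine bijection from the flows onto a polytope*
$$Z=\{t\in\mathbb R^J: t_j\ge0,\ w_j(t)\ge0\text{ for all }j\in J\},$$
*where each $w_j(\cdot)$ is affine. Moreover $c(z)=c^0+Dt$, where $D$ has entries in $[-1,1]$.*

*(c) Given a rational flow, one can find in polynomial time a submodel with at most $d$ switches, and a flow of it with the same payoff and no smaller reward. One can also find a pure flow of no smaller reward.*

*Proof.* For any function $\psi$ on $V$, multiplying (1) by $\psi(v)$ and summing gives
$$\sum_vz_v\psi(v)+\sum_{v\text{ non-sink}}w_v\big(\psi(v)-(P\psi)(v)\big)=\sum_v\alpha_v\psi(v).\tag{2}$$

(a) Taking $\psi=1$ gives the first claim. Next let $\psi(v)$ be the probability that the chain started at $v$ visits $j$. Then $\psi\ge0$, $\psi(j)=1$, and $\psi\ge P\psi$ on non-sinks. So (2) gives $z_j\le\rho$.

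(b) The restriction of $P$ to any set of non-sinks has spectral radius below 1. Hence, given $t$, the equations (1) at non-sinks determine $w$ affinely. The equations at sinks then determine the rest of $z$.

If $w\ge0$ on $J$, the equations at relays express $w$ on relays as a convergent series of nonnegative terms. Then $z\ge0$ on sinks as well. So the stated inequalities describe the flows, and $Z$ is bounded by (a).

Let $\bar c_v\in[0,1]^d$ be the expected payoff of the sink reached from $v$. Applying (2) to each coordinate of $\bar c$ gives
$$c(z)=\sum_v\alpha_v\bar c_v+\sum_{j\in J}t_j(c_j-\bar c_j).$$

(c) Find a vertex maximizing the reward over the points of $Z$ with the given payoff. If $|J|>d$, some inequality of $Z$ is tight at this vertex, so some switch is settled. Fix it and repeat. Each program is determined by the current submodel and the original payoff, so it has polynomial size. Omitting the $d$ payoff equations gives the last claim. ∎

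The next two lemmas translate between MDPs and stopping models.

**Lemma 2.** *Let an LMDP have exposure at most $\rho$, and let $(x,y)$ be a rational feasible point of $\mathrm{LP}_K$. In polynomial time one can construct a stopping model with exposure at most $\rho$ and a flow with $c(z)=\Lambda x$ and $r(z)=\sum x_{sa}R(s,a)$.*

*Given any pure flow $(z',w')$ of this model and $\varepsilon>0$, one can construct in polynomial time a stationary policy $\pi$ with*
$$\|\Lambda\mathrm{Pr}^\infty_\pi-c(z')\|_\infty\le\varepsilon,\qquad|R^\infty_\pi-r(z')|\le\varepsilon.$$

*Proof.* **The model.** Partition $S$ into blocks, which will be the nodes. Terminal MECs are sinks, non-terminal MECs are switches, and each remaining state is a relay. Call a state-action pair *internal* if it belongs to a MEC, and *external* otherwise. The classes of $x$ are end components, so $x$ vanishes on external pairs.

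For a block $B$, put $\alpha_B=\beta(B)$ and $z_B=x(B)$. Let $w_B$ be the sum of $y$ over the external pairs at $B$. Every non-sink $B$ has an external pair. Let $\mu_B$ be the distribution on these pairs given by $y/w_B$, or the uniform distribution if $w_B=0$. Set
$$P(B,B')=\sum_{s,a}\mu_B(s,a)\,T(B'|s,a).$$
When (ii) is summed over a block, the internal terms cancel and (1) remains.

A sink is reachable from every block. Otherwise $P$ has a closed irreducible class of non-sinks. Their union, with their internal pairs and the supports of their $\mu_B$, is an end component containing an external pair. This is impossible.

A policy with memory can simulate the chain $P$. In block $B$ it draws $(s,a)$ from $\mu_B$, reaches $s$ almost surely by internal actions, and plays $a$. Hence the model has exposure at most $\rho$.

For a MEC $B$, let $P_B$ be the irreducible chain obtained by playing its internal actions uniformly. Let $\nu_B$ be the stationary state-action distribution of this chain. Let $\xi_B$ be the restriction of $x/z_B$ to $B$ if $z_B>0$, and $\nu_B$ otherwise. Both $\nu_B$ and $\xi_B$ satisfy (i). Set $c_B=\Lambda\xi_B$ and $r_B=\sum\xi_B(s,a)R(s,a)$. Give relays zero payoff and reward. The flow then has the required payoff and reward.

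**The policy.** Let $\mathcal U=\{B:z'_B>0\}$ and $\mathcal W=\{B:w'_B>0\}$. These families are disjoint, since the flow is pure. By (1), their union contains the support of $\alpha$ and every $P$-successor of a block in $\mathcal W$.

On $B\in\mathcal U$, let $\pi$ play in proportion to $\tilde\xi_B=(1-\eta)\xi_B+\eta\nu_B$, for a small $\eta>0$. Then $B$ is a recurrent class with stationary state-action distribution $\tilde\xi_B$.

On the external pairs of $B\in\mathcal W$, put $y'=w'_B\mu_B$. Put $y'=0$ outside $\mathcal W$. For $s\in B\in\mathcal W$, let
$$\delta_s=\beta_s+\sum_{(s',a)\text{ external}}y'_{s'a}T(s|s',a)-\sum_{a:\,(s,a)\text{ external}}y'_{sa}.$$
By (1), $\sum_{s\in B}\delta_s=z'_B=0$. If $B$ is a MEC, irreducibility gives a row vector $g$ on $B$ with $g(I-P_B)=\delta$. Adding a multiple of the stationary distribution makes $g$ strictly positive. Define $y'$ on the internal pairs at $s$ by dividing $g_s$ equally among them. Every state $s$ of $\mathcal W$ now satisfies
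$$0<y'_s=\beta_s+\sum_{s',a}y'_{s'a}T(s|s',a).\tag{3}$$
Put $\pi(a|s)=y'_{sa}/y'_s$ at these states. States outside $\mathcal U\cup\mathcal W$ are never reached, and $\pi$ is arbitrary there.

In each $B\in\mathcal W$, the policy plays all internal pairs and the whole support of $\mu_B$. Following a $P$-path towards a sink therefore shows that every state of $\mathcal W$ can reach $\mathcal U$. So these states are transient, and by (3) their expected numbers of visits are $y'_s$. The probability of absorption in $B\in\mathcal U$ is thus $\alpha_B+\sum_{B'}w'_{B'}P(B',B)=z'_B$.

Hence $\mathrm{Pr}^\infty_\pi=\sum_Bz'_B\tilde\xi_B$, which is within $2\eta$ of $\sum_Bz'_B\xi_B$ in $\ell_1$ norm. Take $\eta=\min\{1,\varepsilon\}/(2+2\max|R|)$. ∎

**Lemma 3.** *Take a stopping model with exposure at most $\rho$, a rational flow $(z,w)$, and a formula $\varphi$ as in Definition 7. In polynomial time one can construct a feasible LMDP with $d$ specifications, exposure at most $\rho$ and at most $|J|$ non-terminal MECs, with the following properties.*

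*(a) If $\varphi$ is satisfiable, some stationary policy has violation 0.*

*(b) If $\varphi$ is unsatisfiable, every stationary policy has violation $\|c(z')-c(z)\|_\infty$ for some pure flow $(z',w')$.*

*Proof.* **Construction.** Represent each sink by an absorbing state, which is its entry. Represent each relay by one state, which is both its entry and its exit. Represent each switch by a copy of the lock of $\varphi$. The exit of $v$ has a single action, which leads to the entry of $v'$ with probability $P(v,v')$. The initial distribution places mass $\alpha_v$ on the entry of $v$.

To define the labels, cut $[0,1)$ into intervals at all the numbers $c_{v,i}$. Attach to the state an interval $\tau$, drawn independently at each time with probability equal to its length. If $s$ belongs to node $v$, put $(s,\tau)$ in $L_i$ exactly when $\tau\subseteq[0,c_{v,i})$. Both endpoints of the $i$-th specification are $c(z)_i$.

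A stationary policy that observes $\tau$ induces the same chain on $s$ as its average over $\tau$. The MECs of the enlarged MDP are those of the original one, with all values of $\tau$ attached. We may therefore ignore $\tau$. If the agent eventually stays in node $v$ with probability $z'_v$, then $\Lambda\mathrm{Pr}^\infty_\pi=c(z')$.

**End components.** No end component contains an exit. Suppose one contains the exit of $v$. It then contains the entry of every $P$-successor $v'$ of $v$, and a path from that entry back to the exit of $v$. So $v'$ is not a sink, and the component contains the exit of $v'$. Repeating this along a $P$-path to a sink gives a contradiction.

Every end component other than a sink therefore lies in one lock. It contains the hub, because a lock without its hub and exit is acyclic. So each lock contains at most one MEC. Under any policy, the sequence of nodes entered is an initial segment of a run of the chain $(\alpha,P)$. Hence the exposure is at most $\rho$.

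**Feasibility.** For a switch $v$, put $q_v=z_v/(z_v+w_v)$, with $0/0=0$. Put $q_v=1$ on sinks and $q_v=0$ on relays. Suppose that on each arrival at $v$ the agent stays forever with probability $q_v$, and otherwise goes to the exit. The expected numbers of arrivals are the unique solution of
$$a_v=\alpha_v+\sum_{u\text{ non-sink}}a_u(1-q_u)P(u,v).$$
By (1), this solution is $z+w$. So the agent ends in $v$ with probability $z_v$ and meets all specifications. A finite-memory policy can behave in this way, so the LMDP is feasible.

(a) Fix a satisfying assignment. At true literals move to $h$, and at false literals move forward. At each clause choose a true literal. At $p_1,\dots,p_{n-1}$ choose the false literal. At the entry of switch $v$, choose the true literal of the first variable with probability $q_v$, and the false one otherwise. This stationary policy has the behavior just described.

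(b) Fix a stationary policy, and suppose a lock contains a recurrent class $E$. Then $E$ contains $h$, every clause, and at least one literal of every clause.

Suppose the policy could go from $p_0$ to $p_n$ in this lock. The path avoids $E$, since $E$ is closed and does not contain $p_n$. In particular it avoids $h$, so it has the form $p_0,\lambda_1,p_1,\dots,\lambda_n,p_n$. Set every literal $\lambda_i$ to false. All literals in $E$ are then true, so $\varphi$ is satisfied. This is a contradiction.

Thus a lock that contains a recurrent class is never left once entered. In any other lock, the exit is reached almost surely. The sequence of nodes is therefore the chain $(\alpha,P)$, stopped on first reaching a sink or a fixed set of switches. Its stopping probabilities and expected departures form a pure flow. ∎

The last lemma performs one round of rounding.

**Lemma 4.** *Let a stopping model have $k$ switches, $1\le k\le d$, and exposure at most $\rho$, where $\rho>0$. Put $W=\min\{\rho k,2\}$ and $\ell=\lceil\log(2d/k)\rceil$. Given a rational $t^0\in Z$, one can find in expected polynomial time a point $t\in Z$ of no smaller reward, with at least $k/64$ settled switches, such that*
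$$\|D(t-t^0)\|_\infty\le32\,W\sqrt{\ell/k}.$$

*Proof.* By Lemma 1(a), $\|t-t^0\|_1\le W$ for all $t\in Z$. Put $m_0=k/(64\ell)$. If $m_0<1$, take the pure flow from Lemma 1(c). Its error is at most $W\le8W\sqrt{\ell/k}$.

Otherwise $k\ge64$. Put $m=\lfloor m_0\rfloor$ and $\lambda=2W/\lfloor\sqrt m\rfloor$, so that $\lambda\le4W/\sqrt{m_0}=32W\sqrt{\ell/k}$. Draw $g$ uniformly from $\{-1,1\}^k$. Find a vertex $t$ maximizing $\langle g,t\rangle$ subject to
$$t\in Z,\qquad r(t)\ge r(t^0),\qquad\|D(t-t^0)\|_\infty\le\lambda,$$
where $r(t)$ is the reward of the corresponding flow. We show that fewer than $k/64$ switches are settled with probability below $1/2$. It then suffices to repeat until success.

**Duality.** Optimality gives $g=D^\top\omega+\nu$. Here $\nu$ is a nonnegative combination of outward normals of tight constraints, taken from those of $Z$ and the reward constraint. Also, $\omega_i\ne0$ only if $(D(t-t^0))_i=\lambda\operatorname{sign}\omega_i$. Since $t^0$ is feasible, $\langle\nu,t-t^0\rangle\ge0$. Hence
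$$\lambda\|\omega\|_1\le\langle g,t-t^0\rangle\le W,$$
and so $\|\omega\|_1\le\sqrt m/2$.

**Sampling.** If $\omega\ne0$, draw $m$ independent indices with probabilities $|\omega_i|/\|\omega\|_1$. Average the corresponding vectors $\|\omega\|_1\operatorname{sign}(\omega_i)D_i$, where $D_i$ is the $i$-th row of $D$. The average has mean $D^\top\omega$. Its expected squared Euclidean error is at most $\|\omega\|_1^2k/m\le k/4$. So $D^\top\omega$ lies within $\sqrt k/2$ of the span of some $m$ rows. This also holds if $\omega=0$.

Suppose at most $j=\lfloor k/64\rfloor$ switches are settled. Then $g$ lies within $\sqrt k/2$ of a subspace $F$ spanned by $m$ rows of $D$, the $2j$ constraint normals of $j$ switches, and the gradient of $r$. The orthogonal projection $g_F$ of $g$ onto $F$ therefore has $\|g_F\|_2^2\ge3k/4$. The family of these subspaces does not depend on $g$, and it has at most $\binom dm\binom kj$ members.

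**Union bound.** Fix $F$, and let $\zeta$ be a standard Gaussian vector in $F$. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb E_g\,e^{3\|g_F\|_2^2/8}=\mathbb E_\zeta\mathbb E_g\,e^{\sqrt{3/4}\,\langle\zeta,g\rangle}\le\mathbb E_\zeta\,e^{3\|\zeta\|_2^2/8}=2^{\dim F}.$$
By Markov's inequality, the failure probability is at most
$$\binom dm\binom kj2^{m+2j+1}e^{-9k/32}\le2\Big(\frac{2ed}m\Big)^m\Big(\frac{4ek}j\Big)^je^{-18k/64}.$$
The function $u\mapsto(ae/u)^u$ increases on $(0,a]$. Hence $(4ek/j)^j\le(256e)^{k/64}\le e^{7k/64}$, and
$$(2ed/m)^m\le\exp\big(m_0[\ln(ed/k)+\ln(128\ell)]\big)\le e^{6\ell m_0}=e^{6k/64}.$$
The failure probability is therefore at most $2e^{-5k/64}\le2e^{-5}<1/2$. ∎

## Appendix B. Proof of Main Theorems

For $\rho>0$, put $\kappa=\min\{d,1/\rho\}$ and $\ell_*=\log(2d/\kappa)\ge1$. Checking the cases $\rho d\le1$ and $\rho d>1$ gives
$$\tfrac12\,\rho\log(1+\rho d)\le\rho^2\kappa\ell_*\le2\rho\log(1+\rho d).\tag{4}$$
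We begin with Theorem 2, which supplies the upper bound in Theorem 1.

### Proof of Theorem 2

Solve $\mathrm{LP}_K$ and apply Lemma 2. If $\rho=0$, the flow is already pure by Lemma 1(a). Otherwise, use Lemma 1(c) to leave at most $d$ switches. Then alternate between applying Lemma 4 and fixing all settled switches, until none remains. The reward never decreases.

The number $k$ of switches falls by a factor of at least $64/63$ per round. A round changes the payoff, in $\ell_\infty$ norm, by at most an absolute constant times
$$e(k)=\min\{\rho k,1\}\sqrt{\log(2d/k)/k}.$$

If $k>\kappa$, then $\kappa=1/\rho$, and
$$e(k)\le\rho\sqrt{\kappa\ell_*}\,(\kappa/k)^{1/2}.$$
If $k\le\kappa$, then $\log(2d/k)\le\ell_*(1+\log(\kappa/k))\le2\ell_*\sqrt{\kappa/k}$, and
$$e(k)\le\rho\sqrt{2\kappa\ell_*}\,(k/\kappa)^{1/4}.$$
Both bounds sum geometrically over the rounds, so the total change is $O(\rho\sqrt{\kappa\ell_*})$. It is also at most 1, since payoffs lie in $[0,1]^d$. By (4), it is $O(f(\rho,d))$. Lemma 2 turns the final pure flow into the required policy.

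The exposure is computable by solving one reachability program per MEC. In each round, only the right-hand sides of the program depend on the previous solution, and they do so affinely. The common denominator of the solution therefore gains only polynomially many bits per round. ∎

### Proof of Theorem 1

**The lower bound.** Let $n\le1/\rho$ and $\Gamma\in\{-1,1\}^{d\times n}$. For $j\le n$, create a state $s_j$ of initial probability $\rho$. Give it a self-loop action and an action leading to its own absorbing state $s'_j$. Place the remaining initial probability on an unlabeled absorbing state.

The label $L_i$ contains $s_j$ if $\Gamma_{ij}=1$, and $s'_j$ otherwise. Require $\mathrm{Pr}^\infty_\pi(L_i)=n\rho/2$ for every $i$. The exposure is $\rho$. The instance is feasible, by averaging the policies that always stay and always leave.

For a stationary policy, put $\sigma_j=1$ if it loops at $s_j$ with probability 1, and $\sigma_j=-1$ otherwise. Its violation is
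$$\tfrac\rho2\,\|\Gamma\sigma\|_\infty.\tag{5}$$
Taking $n=1$ gives $G(\rho,d)\ge\rho/2$. This suffices when $\kappa<32$. Indeed, then either $\rho>1/32$, or $\kappa=d<32$ and $f(\rho,d)\le8\rho$.

Now let $\kappa\ge32$. Put
$$n_0=\lfloor\kappa/16\rfloor,\quad b_0=\lfloor\log_{16}(16d/\kappa)\rfloor,\quad b=\min\{n_0,b_0\},\quad N=\lfloor n_0/b\rfloor,\quad n=Nb.$$
Then $b_0\ge\max\{1,\ell_*/5\}$, $\kappa/64\le n\le\kappa/16$, and $16^bn\le d$.

A sum $X$ of $N$ independent uniform signs has $\mathbb EX^2=N$ and $\mathbb EX^4\le3N^2$. The Paley–Zygmund inequality and symmetry give $\Pr(X\ge\sqrt N/2)\ge3/32>1/16$.

Choose $\Gamma$ uniformly at random and fix $\sigma$. Split the coordinates into $b$ groups of size $N$. Each row then has inner product at least $b\sqrt N/2$ with $\sigma$, with probability at least $16^{-b}$. All $d$ rows fail with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some $\Gamma$ works for every $\sigma$.

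By (5), every stationary policy then has violation at least
$$\frac\rho4\sqrt{bn}\ge\frac\rho{32}\sqrt{b\kappa}.$$
If $b=b_0$, this is $\Omega(\rho\sqrt{\kappa\ell_*})$. Otherwise $b_0>n_0\ge2$, so $d>\kappa$ and $\kappa=1/\rho$. Since $b=n_0\ge\kappa/32$, the bound is then $\Omega(1)$. In both cases it is $\Omega(f(\rho,d))$, by (4).

**One specification.** Lemmas 2 and 1(c) reduce any feasible instance to a model with at most one switch. With no switch, the flow is pure. With one switch, $Z$ is a subinterval of $[0,\rho]$ whose endpoints are pure. Moving to the nearer endpoint changes the payoff by at most $\rho/2$. Hence $G(\rho,1)=\rho/2$.

**Unrestricted exposure.** Let $d\ge2$ and $\theta=1-1/d$. Consider a directed path of $d$ states, started at the first, with a self-loop action at each state. Require frequency $1/d$ at each state. This is feasible by Fact 1. Every stationary policy ends at one fixed state, so its violation is $\theta$.

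Conversely, let $x$ be feasible for $\mathrm{LP}_K$ and put $p=\Lambda x$. By Fact 1, $p=\mathbb EY$, where $Y=\Lambda\mathrm{Pr}^\infty_\pi$ for a randomly chosen deterministic stationary policy $\pi$.

We claim that $\Pr(|Y_i-p_i|>\theta)<1/d$ for each $i$. Replacing $Y_i$ by $1-Y_i$ if necessary, assume $p_i\le1/2$. The event then requires $Y_i>p_i+\theta$, which is possible only if $p_i<1/d$. In that case Markov's inequality bounds its probability by $p_i/(p_i+\theta)<1/d$. A union bound now gives a policy with violation at most $\theta$. ∎

### Proof of Theorem 3

Let $G_0(\rho,d)$ be the supremum of
$$\min_{(z',w')\text{ pure}}\|c(z')-c(z)\|_\infty$$
over stopping models with exposure at most $\rho$ and their rational flows $(z,w)$. Lemma 2 gives $G\le G_0$. Lemma 3, applied to an unsatisfiable formula, gives $G\ge G_0$. Hence $G=G_0$.

(1) Solve $\mathrm{LP}_K$ and apply Lemmas 2 and 1(c). This gives a submodel with at most $d$ switches, exposure at most $\rho$, and a flow with payoff $\Lambda x$.

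Each way of declaring its switches sinks or relays yields exactly one flow. These flows are the pure flows of the submodel, so there are at most $2^d$ of them. Choose the one whose payoff is closest to $\Lambda x$. By the definition of $G_0$, applied to the submodel, its distance is at most $G(\rho,d)$. Lemma 2 converts it to a stationary policy.

(2) Since $\theta<G_0(\rho,d)$, there are a model with exposure at most $\rho$ and a rational flow whose payoff is at distance greater than $\theta$ from that of every pure flow. By Lemma 1(c), we may assume that the model has at most $d$ switches.

This model and flow depend only on $\rho$, $d$ and $\theta$. Lemma 3 maps satisfiable formulas to Yes instances and unsatisfiable formulas to No instances, in polynomial time. ∎

Corollary 1 follows by taking $\rho=1$ and using Theorem 1.

### Proof of Theorem 4

**(1) The algorithm.** Let $U\subseteq S$ be nonempty, and let $\mathcal F$ be a family of subsets of $U$ that contains $U$. Let $Q(U,\mathcal F)$ consist of the pairs $x,y\ge0$, with $x$ supported on $U$ and $y$ on $S\setminus U$, that satisfy (i), (iii) and
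$$y_s=\beta_s+\sum_{s',a}y_{s'a}T(s|s',a)\qquad(s\notin U),\tag{6}$$
$$x(B)=\beta(B)+\sum_{s',a}y_{s'a}T(B|s',a)\qquad(B\in\mathcal F).\tag{7}$$
Summing (6) and using (7) for $B=U$ gives $x(U)=1$.

For each $U$, start with $\mathcal F=\{U\}$ and repeat the following steps.

1. If $Q(U,\mathcal F)$ is empty, discard $U$.
2. Find a point whose $x$-part has maximal support, by averaging maximizers of the individual coordinates $x_{sa}$. If $x_s=0$ for some $s\in U$, discard $U$.
3. If all classes of $x$ belong to $\mathcal F$, accept $U$. Otherwise add them to $\mathcal F$.

The maximal support can only shrink, so the successive partitions of $U$ refine one another. A repeated partition is accepted. Hence there are at most $|S|+1$ rounds.

Suppose $U$ is accepted, and take any point of the final polyhedron with maximal $x$-support. Let $\pi(a|s)=x_{sa}/x_s$ on $U$, and $\pi(a|s)=y_{sa}/y_s$ where $y_s>0$. By (i) and (6), no other state is ever reached.

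Iterating (6) shows that the expected number of visits to $s\notin U$ is at most $y_s$. So the agent reaches $U$ almost surely. By (7), it enters each class $B$ of $x$ with probability at most $x(B)$. These upper bounds sum to 1, so they are all attained. Hence $\mathrm{Pr}^\infty_\pi=x$, and $\pi$ has violation 0.

Conversely, let $\pi$ be a stationary policy with violation 0, and let $U$ be the union of its reachable recurrent classes. Let $x=\mathrm{Pr}^\infty_\pi$, and let $y$ count the expected uses of the pairs outside $U$. Then (6) holds, and (7) holds for every union $B$ of these recurrent classes.

As long as this point lies in $Q(U,\mathcal F)$, the maximal support contains the support of $x$. Every set added to $\mathcal F$ is then a union of recurrent classes of $\pi$. So the point is never removed, and $U$ is accepted.

Finally, maximize the reward over the final polyhedra of all accepted sets. Mix an optimizer with a maximal-support point of the same polyhedron, giving the latter a sufficiently small weight. This yields the required policy.

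**(2) The lower bound.** We use the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For every $k$ and $\eta>0$ there is a constant $c$ with the following property. In time $2^{\eta n}\mathrm{poly}(n)$, a $k$-CNF formula on $n$ variables can be written as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables, each with at most $cn$ clauses. Take $\eta=\gamma/6$, and let $\varphi$ be one of these formulas. We may assume that it has at least one clause.

Choose an integer $b$ and an even integer $b'$ with
$$\binom{b'}{b'/2}\ge2^b,\qquad b'+1\le(1+\eta)b.$$
This is possible because $\binom{b'}{b'/2}\ge2^{b'}/(b'+1)$.

Divide the variables into $r=\lceil n/b\rceil$ groups of size at most $b$. Give group $i$ a set $K_i$ of $b'$ states. Encode its assignments $\sigma$ injectively by subsets $K_i(\sigma)\subset K_i$ of size $b'/2$. Divide the clauses into at most $\eta n+1$ nonempty *bundles* of constant size. If some bundle is unsatisfiable, reject $\varphi$ directly.

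The MDP has the states of the sets $K_i$, one state per bundle, and states $s_0,p_0,\dots,p_r,h,\bot$. It starts at $s_0$, and $\bot$ is absorbing. The other actions are as follows.

- At $s_0$, move to $p_0$ or to $h$.
- At $p_{i-1}$, choose an assignment $\sigma$ of group $i$, and move to a uniformly random state of $K_i\setminus K_i(\sigma)$.
- At a state of $K_i$, move to $p_i$ or to $h$.
- At $p_r$, the only action moves to $\bot$ with probability $\delta$ and to $p_0$ otherwise. Here $\delta>0$ is a rational constant with $\delta b'/2<1/2-\theta$.
- At $h$, the only action moves to a uniformly random bundle.
- At a bundle, choose assignments $\sigma_i$ of the groups it mentions that together satisfy it. Move to a uniformly random state of $\bigcup_iK_i(\sigma_i)$.

The specification is $(\{\bot\},[1/2,1/2])$. The MDP has polynomial size and at most $(1+2\eta)n+O(1)$ states. No end component contains $p_r$, so every end component other than $\{\bot\}$ contains $h$. Hence there is just one non-terminal MEC.

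Suppose $\varphi$ has a satisfying assignment $(\sigma_i)$. Use it at every $p_{i-1}$ and at every bundle. Move from $K_i(\sigma_i)$ to $h$, and from the rest of $K_i$ to $p_i$. Toss a fair coin at $s_0$. From $h$ the agent never reaches $\bot$, and from $p_0$ it does so almost surely. The violation is 0.

Suppose $\varphi$ is unsatisfiable, and fix a stationary policy. If $\{\bot\}$ is its only recurrent class, its violation is $1/2$. Otherwise it has a recurrent class $E$ that contains $h$ and all bundles.

We claim that for some $i$, the set $E\cap K_i$ lies in no $K_i(\sigma)$. If not, choose $\sigma_i$ with $E\cap K_i\subseteq K_i(\sigma_i)$ for each $i$. An action $(\sigma'_i)$ played at a bundle has $K_i(\sigma'_i)\subseteq E\cap K_i\subseteq K_i(\sigma_i)$. The codes have equal size, so $\sigma'_i=\sigma_i$. Thus $(\sigma_i)$ satisfies every bundle, a contradiction.

For this $i$, every action at $p_{i-1}$ enters $E$ with probability at least $2/b'$. Every passage from $p_0$ to $p_r$ avoids $h$, and so goes through $p_{i-1}$. The expected number of visits to $p_r$ is therefore at most $b'/2$. Hence $\mathrm{Pr}^\infty_\pi(\bot)\le\delta b'/2$, and the violation exceeds $\theta$.

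An algorithm as in the statement would thus solve $k$-SAT, for every $k$, in time
$$2^{\eta n+(1-\gamma)(1+2\eta)n}\,\mathrm{poly}(n)\le2^{(1-\gamma/2)n}\,\mathrm{poly}(n).$$
This contradicts SETH. ∎

### Proof of Proposition 1

Given a digraph $H$ with distinct vertices $a,a',b,b'$, it is NP-complete to decide whether $H$ has vertex-disjoint paths from $a$ to $a'$ and from $b$ to $b'$ (Fortune, Hopcroft, & Wyllie, 1980).

Take the sign-matrix instance from the proof of Theorem 1, with $d-1$ specifications. Let $\Delta$ be the least violation of a stationary policy in it. Since $f(\rho,d-1)\ge f(\rho,d)/\sqrt2$, we have $\Delta=\Omega(f(\rho,d))$.

Replace each state $s_j$ by an entry state of initial probability $\rho$, a copy $H_j$ of $H$, and a directed path $F_j$ of $m$ new states. Add the following edges:

- from the entry to $b$ and to the first state of $F_j$;
- from $a'$ to the first state of $F_j$, and from the last state of $F_j$ to $a$;
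- from $b'$ to $s'_j$;
- a self-loop at every vertex of $H_j$.

Every edge is a deterministic action, and the exposure is at most $\rho$. The states of $F_j$ inherit the labels of $s_j$. Let $L_d$ be the union of the copies $H_j$. Choose $m=O(|V(H)|)$ so that $\eta=|V(H)|/m<\Delta/6$. Require
$$\mathrm{Pr}^\infty_\pi(L_d)\le\eta,\qquad|\mathrm{Pr}^\infty_\pi(L_i)-n\rho/2|\le\eta\quad(i<d).$$

Suppose the two paths exist. At each entry, toss a fair coin. On heads, follow the $b$–$b'$ path to $s'_j$. On tails, follow the cycle formed by $F_j$ and the $a$–$a'$ path. This policy is stationary because the paths are disjoint. It puts steady-state mass at most $\eta$ on $L_d$, and so it meets all specifications.

Suppose the paths do not exist, and fix a stationary policy. If $F_j$ has positive steady-state mass, its recurrent class contains an $a$–$a'$ path in $H_j$. Reaching $s'_j$ would require a $b$–$b'$ path in $H_j$ that avoids this class. Hence at least one of $F_j$ and $s'_j$ has zero mass.

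For each $j$, move the mass of $H_j$ to the other of the two. The first $d-1$ label frequencies then become those of a stationary policy of the original instance. Each has changed by at most $\mu=\mathrm{Pr}^\infty_\pi(L_d)$. Therefore
$$\operatorname{viol}(\pi)\ge\max\{\mu,\Delta-\mu\}-\eta>\Delta/3.\qquad∎$$
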